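# The Price of Monotonicity in Approval-based Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faliszewski and Talmon tested nine budgeting methods against five monotonicity axioms. We extend their analysis to all resolute methods, with ties broken by a list order that split and merged items inherit. A set of these axioms is satisfiable if and only if it omits Budget, Limit, or Merging Monotonicity. For every set of axioms, under cost satisfaction and under every concave Thiele satisfaction function, we determine the best guaranteed fraction of the optimal total satisfaction, either exactly or within a factor of $3/2$.

## 1 Introduction

In participatory budgeting, residents vote on a list of costly items, and a budgeting method decides which of them to fund. The list is rarely final when it is first drafted. Prices are revised, proposals are divided or bundled, and more money may become available. It is natural to ask that such changes do not hurt an item that was going to be funded.

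Faliszewski and Talmon [6] expressed these wishes through Discount, Splitting, Merging, and Limit Monotonicity. Their fifth axiom, Budget Monotonicity, asks that usable money is not left unspent. Their main result is a table that evaluates nine methods, built from three satisfaction functions, against the five axioms. None of the nine is Limit Monotone. The table does not tell whether its failures are due to the particular methods or are unavoidable, and it does not tell how much satisfaction must be given up to repair them. We address both questions for resolute methods, under the tie-breaking convention of Section 2.1.

Our contributions are: (1) a description of all satisfiable sets of axioms, which shows that no method satisfies all five; (2) for every set of axioms, the best possible satisfaction guarantee, exactly or within a factor of $3/2$, for cost satisfaction and for all concave Thiele functions; (3) for all *regular* satisfaction functions (monotone, positive, and determined by the costs of the funded approved items), a characterization of the axioms that an optimal Budget Monotone method can satisfy; and (4) a method that satisfies Discount, Splitting, Merging, and Limit Monotonicity together and achieves $1/3$ of the optimal Chamberlin–Courant satisfaction, with a polynomial-time variant that achieves $1/5$.

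### 1.1 Related Work

The axioms of [6] have mostly been studied one rule at a time. Baumeister et al. [1] consider irresolute rules, Skowron et al. [13] consider cumulative ballots, and the survey of Rey et al. [11] collects the results for standard rules. Recently, Flanigan et al. [7] strengthened Discount Monotonicity and observed that tie-breaking affects whether it holds, while Faliszewski et al. [5] studied strategic merging. We are not aware of earlier results on which combinations of the five axioms are compatible with each other and with high satisfaction.

Limit Monotonicity on its own is close to packing a knapsack of unknown capacity. For additive values, when each item fits by itself, Navarra and Pinotti [10] obtain the optimal ratio $1/2$. Thus that constant is not new. Our contribution is to determine which other axioms can be added to it. The heavy items of Section 3.2 adapt the swap items of Disser et al. [4]. For submodular values, Klimm and Knaack [8] and Münch and de Vries [9] obtain ratios of about $0.35$, building on the greedy analysis of Wolsey [14]. This is slightly above our $1/3$, but these works do not concern the other axioms.

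In Section 3.4 we use an auxiliary optimization problem to choose monotonically between a best single item and a greedy solution. This idea comes from budget-feasible mechanism design [3, 12].

## 2 Budgeting Methods and Their Guarantees

### 2.1 Budgeting Scenarios and Axioms

A *scenario* $E=(A,V,c,\ell)$ consists of a list $A$ of items, a set $V$ of voters with approval sets $A_v\subseteq A$, positive integer costs $c(a)$, and an integer limit $\ell$. A *budget* $B\subseteq A$ is *feasible* if $c(B)=\sum_{a\in B}c(a)\le\ell$. An item is *affordable* if it costs at most $\ell$, and two items are *clones* if the same voters approve them. A *method* $\mathcal R$ maps each scenario to one feasible budget, whose items are *funded*.

We use three operations.

- A *discount* lowers the cost of an item by one, keeping it positive.
- A *split* replaces an item by two or more clones of it, with the same total cost.
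- A *merge* replaces two or more clones by a single clone of them, with the same total cost.

**Definition 1** (Axioms [6]). A method satisfies:

- *Budget Monotonicity* (BM) if no item can be feasibly added to its output;
- *Limit Monotonicity* (LM) if all funded items stay funded when the limit grows from $\ell$ to $\ell+1$, provided that no item costs exactly $\ell+1$;
- *Discount Monotonicity* (DM) if a funded item stays funded when it is discounted;
- *Splitting Monotonicity* (SM) if, after a funded item is split, some piece is funded;
- *Merging Monotonicity* (MM) if, after funded clones are merged, the merged item is funded.

The condition BM is the form that the original axiom takes for methods that return one budget.

**Remark 1.** Tie-breaking is left open in [6]. We let methods use the order of the list $A$. A discounted item keeps its place, the pieces of a split item take its place (cheapest first), and a merged item takes the place of its earliest part. Our positive results use this convention, although the order among the pieces matters only in Proposition 2(c). Our negative results need only that merges of disjoint blocks of the list commute.

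Between two sets, the *lexicographic order* prefers the one that contains the earliest item of their symmetric difference.

### 2.2 Satisfaction Functions

Write $B_v=A_v\cap B$.

**Definition 2** (Regular satisfaction function). A *regular* satisfaction function $f$ assigns a real number to each finite multiset of costs. It is zero on the empty multiset, positive otherwise, and monotone under inclusion. The satisfaction of voter $v$ from $B$ is the value of $f$ on the costs of $B_v$.

We write $F(B)$ for the total satisfaction and $\mathrm{OPT}$ for its maximum over feasible budgets. Two kinds of regular functions are of special interest.

1. *Cost satisfaction* is $c(B_v)$.
2. A *Thiele function* is $g(|B_v|)$, where $g$ is concave and nondecreasing, with $g(0)=0<g(1)$. Examples include $|B_v|$, the harmonic function of Proportional Approval Voting, and the Chamberlin–Courant (CC) function $\mathbb 1_{|B_v|>0}$ [2].

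These cover all three functions of [6].

**Definition 3** (Guarantee). A method has *guarantee* $r$ for $f$ if $F(\mathcal R(E))\ge r\cdot\mathrm{OPT}$ in every scenario. For a set $X$ of axioms, $\gamma_f(X)$ is the supremum of the guarantees of methods that satisfy $X$, or $0$ if there is no such method.

### 2.3 Main Results

Throughout, $X$ is a subset of the five axioms.

**Theorem 1.** Some method satisfies $X$ if and only if $\{\mathrm{BM},\mathrm{LM},\mathrm{MM}\}\not\subseteq X$.

**Theorem 2.** Let $f$ be regular.

(a) If $\mathrm{LM}\in X$, then $\gamma_f(X)\le1/2$. If also $\mathrm{BM}\in X$, then $\gamma_f(X)=0$.

(b) If $\mathrm{BM}\in X$ and $\mathrm{LM}\notin X$, then $\gamma_f(X)=1$ if and only if no operation whose axiom is in $X$ can decrease $f$ when applied within a multiset of costs.

(c) The value $\gamma_f(\{\mathrm{BM},\mathrm{DM},\mathrm{MM}\})$ equals $1$ if and only if $f$ is a multiple of the CC function. It is positive if and only if $f$ lies between two positive multiples of the CC function.

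For a Thiele function, we call MM the *critical axiom* and put $\beta=\inf_{k\ge1} g(1)/g(k)$. For cost satisfaction, we call DM the critical axiom and put $\beta=0$.

**Theorem 3.** Let $f$ be a Thiele function or cost satisfaction. Let $\lambda=\beta$ if $X$ contains the critical axiom, and let $\lambda=1$ otherwise.

(a) If $\mathrm{LM}\notin X$, then $\gamma_f(X)=\lambda$.

(b) If $\mathrm{LM},\mathrm{BM}\in X$, then $\gamma_f(X)=0$.

(c) If $\mathrm{LM}\in X$ and $\mathrm{BM}\notin X$, then $\lambda/3\le\gamma_f(X)\le\min\{\lambda,1/2\}$. Guarantee $\lambda/5$ is achievable in polynomial time, when the values of $g$ are given as rational numbers.

(d) In case (c), suppose that $\lambda=1$. For $|B_v|$ we have $\gamma_f(X)=1/2$. For $c(B_v)$ we have $\gamma_f(X)=1/2$ if $\mathrm{SM}\notin X$, and $1/3\le\gamma_f(X)\le10/21$ if $\mathrm{SM}\in X$. These lower bounds are achieved in polynomial time.

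| Axioms | $\lvert B_v\rvert$ | $c(B_v)$ | CC |
|---|---|---|---|
| No LM | $0$ with MM; otherwise $1$ | $0$ with DM; otherwise $1$ | $1$ |
| LM, no BM | $0$ with MM; otherwise $\frac12$ | $0$ with DM; otherwise $\frac12$ without SM, and in $[\frac13,\frac{10}{21}]$ with SM | in $[\frac13,\frac12]$ |
| LM and BM | $0$ | $0$ | $0$ |

*Table 1: The value $\gamma_f(X)$ for the three satisfaction functions of [6]. Of the 96 pairs $(f,X)$, 86 are determined exactly.*

We construct methods in Section 3 and prove the upper bounds in Section 4, at the end of which we assemble the theorems.

## 3 Budgeting Algorithms

### 3.1 Max Rules

The Max rule $\mathcal R^m_f$ returns the lexicographically preferred feasible budget among those that maximize $F$. The next proposition extends the arguments that [6] gives for its three Max rules.

**Proposition 1.** For regular $f$, the rule $\mathcal R^m_f$ satisfies BM. It also satisfies each of DM, SM, and MM whose operation cannot decrease $f$.

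*Proof.* A feasible proper superset of an optimal budget is optimal and lexicographically preferred, so BM holds.

Let $B$ be the output, and let an operation turn $D\subseteq B$ into $D'$. The budget $B'=(B\setminus D)\cup D'$ is feasible. Each voter approves all or none of $D$, so the total satisfaction of $B'$ is at least that of $B$.

Consider a feasible budget $C$ of the new scenario that is disjoint from $D'$. It was available before, with the same satisfaction, and it lost to $B$. If $F(C)<F(B)$, then $C$ also loses to $B'$. Otherwise, the earliest item of $B\triangle C$ lies in $B$. The earliest item of $D'$ has the place of the earliest item of $D$, so the earliest item of $B'\triangle C$ lies in $B'$, and again $C$ loses to $B'$. Hence the new output meets $D'$. ∎

The remaining methods of this section first discard the unaffordable items, and return the empty budget if no item is left. The increase of the limit in LM does not change the set of affordable items. Also, items obtained from funded items by any of our operations are affordable.

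### 3.2 Additive Satisfaction

Let $f$ be $|B_v|$ or $c(B_v)$, so that $F$ is additive, and let $\kappa\ge1$. Sort the items by nonincreasing $F(\{a\})/c(a)$, breaking ties by the list order. An item is *heavy* if its value is more than $\kappa$ times the total value of its predecessors in this order. Let $G$ be the longest feasible initial segment.

The method $\mathcal H^\kappa_f$ returns $G$ if $G$ contains all heavy items. Otherwise, it returns only the last heavy item. In either case, the last heavy item (if any) is funded.

**Proposition 2.** The method $\mathcal H^\kappa_f$ runs in polynomial time, satisfies LM, and has guarantee $1/(1+\kappa)$. Moreover:

(a) for $|B_v|$ and $\kappa=1$, it satisfies DM and SM;

(b) for $c(B_v)$ and every $\kappa\ge1$, it satisfies MM;

(c) for $c(B_v)$ and $\kappa=2$, it satisfies SM.

*Proof.* The running time is clear. When the limit grows as in LM, the order and the heavy items stay the same and $G$ can only grow. Thus LM holds.

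If $G$ contains all items, then it is optimal. Otherwise, we use the standard fact that an initial segment of cost above $\ell$ has value at least $\mathrm{OPT}$. If the output is $G$, then the next item is not heavy, so $\mathrm{OPT}\le(1+\kappa)F(G)$. If the output is the last heavy item $h\notin G$, then the segment ending at $h$ is infeasible. Hence $\mathrm{OPT}\le(1+1/\kappa)F(\{h\})\le(1+\kappa)F(\{h\})$.

For (a)–(c), suppose first that the output is $G$, and let $G'$ be its image under the operation. In each of the three cases, the new items precede all items outside $G$ in the sorted order. So $G'$ is a feasible initial segment, and its value is at least $F(G)$. The items outside $G$ were not heavy, and the value of their predecessors has not dropped. Thus all heavy items lie in $G'$, and the new output contains $G'$.

Now suppose that the output is the last heavy item $h\notin G$. No merge is possible, which proves (b). Let $Q$ be the set of predecessors of $h$. As above, the items that followed $h$ are not heavy after the operation.

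For (a), every new item has value $F(\{h\})>F(Q)$. The first new item is preceded only by items of $Q$, so it is heavy. The other new items, and the items of $Q$ that follow it, are worth no more than it is, so they are not heavy. Hence it is the last heavy item and is funded.

For (c), the pieces come directly after $Q$. If some piece is heavy, then the last heavy item is a piece and is funded. Otherwise, all heavy items lie in $Q$. We have $F(Q)<F(\{h\})/2$, and each item of $Q$ has at least the value-to-cost ratio of $h$, so $c(Q)<c(h)/2$. The first piece is a cheapest one and so costs at most $c(h)/2$. Since $c(h)\le\ell$, the set $Q$ together with this piece is a feasible initial segment. It contains all heavy items, so it is funded. ∎

### 3.3 Thiele Satisfaction

Let $f$ be a Thiele function. Then $F$ is monotone and submodular, and it does not depend on the costs. Here a discount can change the whole remainder of a greedy order, so the previous argument does not apply. We instead start the greedy process from a set that reaches a satisfaction level which discounts and splits do not affect.

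The *greedy sequence from $S$* repeatedly adds an item with the largest ratio of marginal satisfaction to cost, breaking ties by the list order. It ends when no item has positive marginal satisfaction. For $t\ge c(S)$, let $G_S(t)$ be $S$ together with the longest initial part of this sequence that keeps the total cost at most $t$.

Both a discount and a split replace an item $b$ by a nonempty set $P$ of strictly cheaper clones. We treat them together, and use primes for objects of the new scenario.

**Observation 1.** If $b\in G_S(t)\setminus S$, then $G'_S(t)$ meets $P$.

*Proof.* Suppose that the two runs have built the same set so far. If the old run adds an item $a\ne b$, then the new run adds $a$ or a member of $P$. If the old run adds $b$, then the new run adds a member of $P$, because these have strictly larger ratios than $b$. So some member of $P$ is added after only items that preceded $b$. It costs less than $b$, so it fits. ∎

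Let $W=\max_a F(\{a\})$. Let $S$ be a cheapest set with $F(S)\ge W$, with ties broken lexicographically. A single affordable item qualifies, so $c(S)\le\ell$. The method $\mathcal S_f$ returns $G_S(\ell)$.

**Proposition 3.** For every Thiele function, $\mathcal S_f$ satisfies LM, DM, and SM, and has guarantee $1/3$. For the CC function it also satisfies MM.

*Proof.* The set $S$ and the greedy sequence depend on $\ell$ only through the set of affordable items. This gives LM.

For DM and SM, replace a funded item $b$ by $P$. The value $W$ does not change. If $S'$ meets $P$, then we are done, so assume that it does not. Then $S'$ was a candidate in the old scenario, and so $c(S)\le c(S')$. If $b$ were in $S$, then exchanging it for one member of $P$ would give a candidate cheaper than $S'$. Hence $b\notin S$. Both $S$ and $S'$ are therefore candidates in both scenarios, which gives $S'=S$. Now Observation 1 applies.

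For the guarantee, let $B$ be the output and let $O$ be an optimal budget. Suppose that $F(B)<F(O)/3$. Since $F(B)\ge W$, we have $F(O)>3W>0$. Take a minimal $O_1\subseteq O$ with $F(O_1)\ge W$. Subadditivity gives $F(O_1)<2W$, and then $F(O\setminus O_1)>W$. Both parts of $O$ are candidates for $S$, so
$$c(S)\le\ell/2 .$$

For every $Q\subseteq B$, submodularity gives an item of $O\setminus Q$ whose ratio with respect to $Q$ is at least
$$\frac{F(O)-F(Q)}{\ell}>\frac{2F(O)}{3\ell}.$$
So the greedy sequence continues after $B$ with some item $a$, and every item up to and including $a$ is added with ratio above $2F(O)/(3\ell)$. Together, these items gain
$$F(B\cup\{a\})-F(S)\le F(B)+W-W<F(O)/3 .$$
Hence they cost less than $\ell/2$. Then $B\cup\{a\}$ is feasible, which contradicts the definition of $G_S(\ell)$.

For the CC function, a clone of a selected item adds no satisfaction. The set $S$ is cheapest and the greedy sequence adds only useful items, so no two clones are funded. Thus MM holds. ∎

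### 3.4 A Polynomial-Time Variant

We do not claim that $S$ can be found efficiently. To avoid computing it, we run the greedy process from the empty set and use a linear program to decide whether to reserve money for a best single item.

Let $\hat g$ be the piecewise linear interpolation of $g$, and define
$$L(t)=\max\Big\{\sum_{v\in V}\hat g\Big(\sum_{a\in A_v}y_a\Big)\;:\;y\in[0,1]^A,\ \sum_a c(a)y_a\le t\Big\}.$$
As $\hat g$ is concave, this is a linear program. The function $L$ is nondecreasing and concave with $L(0)=0$, so it is subadditive. Also, $L(\ell)\ge\mathrm{OPT}$.

Let $z$ be the cheapest item of value $W$, with ties broken by the list order, and write $G(t)=G_\emptyset(t)$. The method $\mathcal L_f$ tests whether $L(c(z))\le2W$. If the test passes, it returns $\{z\}\cup G(\ell-c(z))$. Otherwise, it returns $G(\ell)$.

**Proposition 4.** For every Thiele function, $\mathcal L_f$ satisfies LM, DM, and SM, and has guarantee $1/5$. For the CC function it also satisfies MM. It runs in polynomial time when the values of $g$ are given as rational numbers.

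*Proof.* The running time is clear. The item $z$, the test, and the greedy sequence depend on $\ell$ only through the set of affordable items, so LM holds.

Fix $t$ and put $G=G(t)$. By the monotonicity and concavity of $\hat g$, the objective value of any $y$ is at most
$$F(G)+\sum_{a\notin G}y_a\big(F(G\cup\{a\})-F(G)\big).$$
If the greedy sequence ends at $G$, then the sum is zero. Otherwise, let $e$ be the next item and let $d$ be its ratio. For feasible $y$, the sum is at most $dt$. The greedy ratios are nonincreasing, so
$$dt\le d\cdot c(G\cup\{e\})\le F(G\cup\{e\})\le F(G)+W.$$
In both cases,
$$L(t)\le2F(G(t))+W. \tag{1}$$

If the test fails, then $W<L(\ell)/2$, and (1) gives $F(G(\ell))\ge L(\ell)/4$. If it passes, then
$$L(\ell)\le L(c(z))+L(\ell-c(z))\le3W+2F(G(\ell-c(z))),$$
which is at most five times the satisfaction of the output.

For DM and SM, replace a funded item $b$ by $P$. Then either $z'=z$ and $b\neq z$, or $z'\in P$. Let $t\in\{\ell-c(z),\ell\}$ be the amount originally given to the greedy process.

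Suppose first that $b\in G(t)$. If $z'\in P$, then the new output either contains $z'$ or equals $G'(\ell)$, which meets $P$ by Observation 1. If $z'=z$, note that $L'\ge L$, because $y_b$ can be moved to a member of $P$. So a failed test still fails, the greedy process receives at least $t$, and Observation 1 applies again.

Otherwise, $b=z$ and the test passed. Then $z'$ is a cheapest member of $P$. Let $y$ be feasible for $L'(c'(z'))$, and put $\sigma=\sum_{p\in P}y_p$. Then $\sigma\le1$, and $y$ spends at most $(1-\sigma)c'(z')\le(1-\sigma)c(z)$ outside $P$. Setting $y_z=\sigma$ gives a feasible solution for $L(c(z))$ with the same value. So the test still passes, and $z'$ is funded.

For the CC function, the greedy sequence contains no two clones. It also contains no clone of $z$ other than $z$ itself, since $z$ would be preferred to such an item. Hence no two clones are funded, and MM holds. ∎

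## 4 Conflicts Among Budgeting Axioms

The bounds in this section hold for all methods, regardless of their running time. When only the limit varies, we write $\mathcal R(t)$ for the output at limit $t$. Under LM, these outputs are nested from the largest item cost onward.

### 4.1 Budget and Limit Monotonicity

Intuitively, BM forces a method to buy an item as soon as one fits, and LM forbids returning it. So the method must keep buying a cheapest remaining item, whatever the votes are.

**Observation 2.** Let $\mathcal R$ satisfy BM and LM, let $M$ be the largest item cost, and let $\ell\ge M$. If $a\in\mathcal R(\ell)\setminus\mathcal R(M)$ and $b\notin\mathcal R(\ell)$, then $c(a)\le c(b)$.

*Proof.* Say that $a$ enters when the limit grows from $t$ to $t+1$, where $M\le t<\ell$. Then $c(\mathcal R(t))+c(a)\le t+1$. Since $b\notin\mathcal R(t)$, BM gives $c(\mathcal R(t))+c(b)\ge t+1$. ∎

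**Proposition 5.** No method satisfies BM, LM, and MM, even with one voter and at most five items.

*Proof.* Let $E$ have limit $6$ and items $x,y,w$ of costs $3,3,2$, all approved by a single voter. Consider the scenario in which $y$ is replaced by three items of cost $1$.

Suppose that one of these three is not funded. By Observation 2, all funded items of cost above $1$ lie in $\mathcal R(3)$. The method then spends at most $3+2=5$, contradicting BM. So all three are funded, and MM implies that $y$ is funded in $E$.

By the same argument, $x$ is funded in $E$, so the output for $E$ is $\{x,y\}$. By LM, the output at limit $5$ is a subset of $\{x,y\}$, and so it costs at most $3$. Then $w$ can be added to it, contradicting BM. ∎

**Proposition 6.** For every regular $f$, no method that satisfies BM and LM has a positive guarantee.

*Proof.* Take $k$ items of cost $2$, each approved by its own $s$ voters, and $2k+1$ items of cost $1$, each approved by one voter of its own. Let $\ell=2k$. Some item of cost $1$ is not funded, so by Observation 2 at most one item of cost $2$ is funded. The guarantee is thus at most
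$$\frac{s f(\{2\})+2k f(\{1\})}{k s f(\{2\})}.$$
Let $s$, and then $k$, tend to infinity. ∎

Without BM, the loss is still at least a factor of two. This is the knapsack bound of Navarra and Pinotti [10], and we include a proof for our setting.

**Proposition 7.** For every regular $f$, no method that satisfies LM has a guarantee above $1/2$.

*Proof.* Let $k\ge4$ and $K=2^k$. For each $i=1,\dots,k$, create two items of *index* $i$ and cost $K+2^i$. Let $N$ be the largest value of $f$ on one of these costs. Give the items pairwise disjoint sets of supporters, so that an item of index $i$ has value in $[iN,(i+1)N]$.

At limit $2K$, every item is affordable and no two fit together. A method with positive guarantee funds one item, say of index $i$. If $i\le k/2$, then its guarantee is at most $(k/2+1)/k$. Otherwise, raise the limit to $2K+2^i$. The item stays funded and nothing fits with it, while the two items of index $i-1$ fit together. So the guarantee is at most $(i+1)/(2i-2)$. Both bounds tend to $1/2$ as $k$ grows. ∎

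### 4.2 Discounts, Splits, and Merges

We first show that the condition of Proposition 1 is necessary.

**Proposition 8.** Suppose that a discount, a split, or a merge can decrease the regular function $f$. If $X$ contains BM and the corresponding axiom, then $\gamma_f(X)<1$.

*Proof.* Write $+$ for the union of multisets. Let the operation turn $D$ into $D'$, where $f(C+D')<f(C+D)$, and let $k$ be the sum of $D$. Since $f(C+D')\ge f(C)$, there are positive integers $s,t$ with
$$s\big(f(C+D')-f(C)\big)<t f(\{k\})<s\big(f(C+D)-f(C)\big).$$
Create items with the costs in $C+D$, all approved by the same $s$ voters, and an item $b$ of cost $k$, approved by $t$ other voters. The limit is $k$ plus the sum of $C$. Give each item of $C$ enough additional voters, approving only that item, so that all optimal budgets contain $C$ both before and after the operation.

Once $C$ is funded, $b$ does not fit with any item of $D$ or $D'$. Before the operation, the only optimal budget allowed by BM is therefore $C+D$. After it, the only optimal budget is $C$ together with $b$. A method that is optimal in both scenarios thus violates the axiom. These two scenarios have finitely many budgets, so the guarantee is bounded away from $1$. ∎

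For discounts and merges we can quantify the loss. Let $1^k$ be the multiset of $k$ ones.

**Proposition 9.** Let $\mathcal R$ have guarantee $r>0$ for a regular function $f$.

(a) If $\mathcal R$ satisfies DM, then $r f(\{k\})\le f(\{1\})$ for all $k$.

(b) If $\mathcal R$ satisfies MM, then for every nonempty multiset $C$ there is a $j$ with $r f(C)\le f(\{j\})$.

(c) If $\mathcal R$ satisfies MM and BM, then $r f(1^k)\le f(\{k\})$ for all $k$.

*Proof.* In each case there is one voter, who approves all items.

For (a), take two items of cost $k$ and limit $k$. One of them is funded. Discount it repeatedly until it costs $1$. It stays funded, so the other item, which is worth $f(\{k\})$, does not fit.

For (b), let $k$ be the sum of $C$. Take $k+1$ copies of $C$ and limit $k$. As long as at least two items are funded, merge all funded items. Each step reduces the number of items, so the process stops with exactly one funded item, say of cost $j$.

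By MM, each merged item is funded, and so it takes part in the next merge if there is one. Hence all original items that were ever merged are parts of the final funded item. Since $j\le k$, there are at most $k$ of them. Some copy of $C$ is therefore intact, and $\mathrm{OPT}\ge f(C)$.

For (c), run this process with $C=1^k$. An unfunded item of cost $1$ remains at the end, so BM forces $j=k$. ∎

### 4.3 Limit and Splitting Monotonicity

Under cost satisfaction, SM alone causes no loss and LM alone causes a loss of exactly one half. Together they cause a strictly larger loss. The idea is to force the method to fund an expensive item, and then to split this item twice, at two different limits.

**Proposition 10.** For $c(B_v)$, no method that satisfies LM and SM has a guarantee above $10/21$.

*Proof.* Suppose that such a method exists, and let $K$ be a sufficiently large odd integer. Take items $p,q,j$ with costs $K$, $K-1$, $2K-2$ and with $10$, $3$, $9$ supporters, respectively. Their values are $10K$, $3(K-1)$, and $18(K-1)$.

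**The item $j$ is funded at limit $2K-2$.** Suppose that it is not. Then $p$ is funded, since $q$ is worth only a sixth of $j$. By LM, $p$ stays funded at all larger limits. At limit $3K-3$, the item $j$ does not fit with $p$, while $\{q,j\}$ is feasible and worth $21(K-1)$. As $p$ alone is not enough, $q$ is funded as well. At limit $3K-2$, the output is therefore $\{p,q\}$, which is worth $13K-3$. However, $\{p,j\}$ is feasible and worth $28K-18$. Since $13/28<10/21$, this is a contradiction.

**The first split.** At limit $2K-2$, split $j$ into $j_1$ and $j_2$, each of cost $K-1$. By SM one of them is funded, so $p$ is not. The largest cost is now $K$, so by LM the item $p$ is not funded at limit $K$ either. At this limit only one item fits, and $q$ is worth less than $3/10$ of $p$. Hence one of the halves, say $j_1$, is funded at limit $K$.

**The second split.** At limit $K$, split $j_1$ into *small* items of cost $2$. By SM one of them is funded, which leaves no room for $p$, $q$, or $j_2$. The small items together hold less than a third of the total value, so one of $p,q,j_2$ is funded at some larger limit. Let $t+1$ be the first such limit, and let $y$ be the total cost of the small items funded at limit $t$. Then $2\le y\le K-1$.

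By LM, these small items are still funded at limit $t+1$, so $t+1\ge y+K-1$. Thus $p$ together with small items of total cost $y-2$ is feasible at limit $t$. The guarantee is at most
$$\frac{9y}{10K+9(y-2)}\le\frac{9K}{19K-18}.$$
This tends to $9/19<10/21$, a contradiction. ∎

### 4.4 Proofs of the Theorems

*Proof of Theorem 1.* Necessity is Proposition 5. For sufficiency, we give one method for each omitted axiom. The CC Max rule satisfies all axioms but LM, by Proposition 1. The method $\mathcal S_f$ for CC satisfies all axioms but BM, by Proposition 3.

To omit MM, sort the items by nondecreasing cost, breaking ties by the list order, and return the longest feasible initial segment. This method satisfies BM and LM. After a funded item is discounted or split, the image of the output is still a feasible initial segment, so DM and SM hold too. ∎

*Proof of Theorem 2.* Part (a) follows from Propositions 6 and 7, and part (b) from Propositions 1 and 8.

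For (c), let a method satisfy BM, DM, and MM with guarantee $r>0$. Let $C$ be a multiset that contains some cost $k$. Proposition 9 and the monotonicity of $f$ give
$$r f(\{1\})\le r f(1^k)\le f(\{k\})\le f(C)\le f(\{1\})/r^2 .$$
So $f$ lies between two positive multiples of the CC function. If $r$ can be taken arbitrarily close to $1$, then $f(C)=f(\{1\})$ for all nonempty $C$.

Conversely, suppose that $0<a\le f(C)\le b$ for all nonempty $C$. Then the CC Max rule satisfies the three axioms and has guarantee $a/b$ for $f$. ∎

*Proof of Theorem 3.* If $\beta>0$, then the values of $f$ on nonempty multisets lie in $[g(1),g(1)/\beta]$. So a method with guarantee $r$ for CC has guarantee $r\beta$ for $f$. If $\beta=0$, this holds trivially. On the other hand, Proposition 9 gives $\gamma_f(X)\le\lambda$, using part (b) for Thiele functions and part (a) for cost satisfaction.

For (a), Proposition 1 shows that $\mathcal R^m_f$ satisfies all axioms except LM and possibly the critical one. If $X$ contains the critical axiom, we use the CC Max rule instead. Part (b) is Proposition 6.

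For (c), the upper bound $1/2$ is Proposition 7. If $X$ omits the critical axiom, the lower bounds follow from Propositions 3 and 4 for Thiele functions, and from Proposition 2 with $\kappa=2$ for cost satisfaction. Otherwise, we apply Propositions 3 and 4 to the CC function.

Part (d) follows from Propositions 2, 7, and 10. ∎

## 5 Outlook

We have described the satisfiable combinations of the five axioms and, for cost and Thiele satisfaction, the loss that each combination causes. The failure of Limit Monotonicity in [6] cannot be avoided by a resolute Budget Monotone method with any positive guarantee. If some money may stay unspent, then for these satisfaction functions Limit Monotonicity costs only a constant factor, and all other axioms of the Max rule can be kept.

Some constants remain open. For the CC function we do not know whether the four axioms other than Budget Monotonicity are compatible with guarantee $1/2$. For cost satisfaction with Limit and Splitting Monotonicity, we have placed the optimum only between $1/3$ and $10/21$. It would also be interesting to extend Theorem 3 to concave functions of $c(B_v)$, and to evaluate the new methods on real elections.

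## References

1. D. Baumeister, L. Boes, and T. Seeger. Irresolute approval-based budgeting. In *AAMAS*, 2020.
2. J. Chamberlin and P. Courant. Representative deliberations and representative decisions: Proportional representation and the Borda rule. *American Political Science Review*, 1983.
3. N. Chen, N. Gravin, and P. Lu. On the approximability of budget feasible mechanisms. In *SODA*, 2011.
4. Y. Disser, M. Klimm, N. Megow, and S. Stiller. Packing a knapsack of unknown capacity. *SIAM Journal on Discrete Mathematics*, 31(3):1477–1497, 2017.
5. P. Faliszewski, Ł. Janeczko, G. Lisowski, G. Pierczyński, and Z. Pishbin. Strategic merging of project proposals in participatory budgeting. arXiv:2612.10872, 2026.
6. P. Faliszewski and N. Talmon. A framework for approval-based budgeting methods. arXiv:1809.04382, 2018. Also in *AAAI*, 2019.
7. B. Flanigan, J. Maly, O. Nardi, and F. Schmidt. The cost-sensitivity of participatory budgeting rules. arXiv:2612.28894, 2026.
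8. M. Klimm and M. Knaack. Maximizing a submodular function with bounded curvature under an unknown knapsack constraint. arXiv:2209.09668, 2022.
9. S. Münch and S. de Vries. On packing a submodular knapsack of unknown capacity. *Optimization Online*, 2024.
10. A. Navarra and C. M. Pinotti. Online knapsack of unknown capacity: How to optimize energy consumption in smartphones. *Theoretical Computer Science*, 2017.
11. S. Rey, F. Schmidt, and J. Maly. The (computational) social choice take on indivisible participatory budgeting. arXiv:2303.00621.
12. Y. Singer. How to win friends and influence people, truthfully: Influence maximization mechanisms for social networks. In *WSDM*, 2012.
13. P. Skowron, A. Slinko, S. Szufa, and N. Talmon. Participatory budgeting with cumulative votes. arXiv:2009.02690, 2020.
14. L. Wolsey. Maximising real-valued submodular functions: Primal and dual heuristics for location problems. *Mathematics of Operations Research*, 1982.
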